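\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Nash-solvability of networks of tight game forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Gurvich (1975), a finite two-person game form has a Nash equilibrium (NE) in pure strategies for all payoffs if and only if it is tight. We ask what remains of this guarantee when several finite game forms are played simultaneously by overlapping groups of players. The payoff of a player is a sum of local payoffs, one for each form in which she takes part, plus a \emph{coupling} term that depends on labels attached to the outcomes of these forms.

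We prove that a coupling admits a NE for all Nash-solvable forms, all label maps, and all local payoffs if and only if its basic linear programming relaxation is exact for all additive perturbations. In particular, every network of Nash-solvable forms with a supermodular coupling has a NE. Conversely, a family of coupling functions on a common label set works in every network only if it is supermodular in some order of the labels.

For two-person forms and unrestricted payoffs, we show that a network is Nash-solvable if and only if its forms are tight and it has no cycle of a certain kind. In this case a NE is built from lexicographically safe strategies. This takes polynomial time when the payoffs are listed explicitly and the forms are given by polynomial $\pm1$ oracles.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep Nash-solvability \sep game form \sep tightness \sep lexicographically safe strategy \sep supermodularity \sep linear programming relaxation \sep veto voting

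AMS subjects: 91A06, 91A43, 90C27
\end{keyword}
\end{frontmatter}

\section{Introduction}
This section is informal; the terms are made precise in Section~\ref{s-def}.

A game form describes the rules of a game and leaves the payoffs open. It is \emph{Nash-solvable} if every choice of payoffs gives a Nash equilibrium (NE) in pure strategies. Finite game trees with perfect information and no chance moves have this property \cite{Kuh53}. For two players, Gurvich \cite{Gur75,Gur89} proved that it is equivalent to \emph{tightness}; the zero-sum case goes back to Edmonds and Fulkerson \cite{EF70}.

Gurvich and Naumova \cite{GN21} strengthened this theorem. Either player can commit to a \emph{lexicographically safe (lexsafe)} strategy, chosen without knowing the payoff of the opponent, who can then complete it to a NE. They compute such a NE in polynomial time for graphical games, Jordan games, monotone bargaining, and veto voting.

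These results treat one game form in isolation. Yet, a dealer bargains with several partners, voters decide several issues, and the value of one outcome depends on the others. So let us place game forms on several \emph{tables} and seat each player at some of them. If each form is Nash-solvable, does the whole game have a NE?

Not always. Let Alice choose a bit at one table and Bob choose a bit at another. Both forms are tight. If Alice wants the bits to be equal and Bob wants them to differ, there is no NE. We answer the question in three ways, each by a necessary and sufficient condition.

First, we fix only the \emph{coupling}, that is, the part of the payoffs that ties different tables together. A NE exists for all Nash-solvable forms and all payoffs with this coupling if and only if the coupling is \emph{exact}, which means that a standard linear relaxation has no integrality gap (Theorem~\ref{t-main}). This is our main result. The tables may have any number of players.

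Second, we fix only a family of coupling functions on a common set of labels and let the network vary too. A NE always exists if and only if the functions are \emph{supermodular} in some linear order of the labels (Theorem~\ref{t-super}). Thus, complementarity between tables never destroys Nash-solvability, whatever cycles the network has. When each table is ruled by a dictator, existence follows from the theorem of Topkis \cite{Top79}. In general, however, the strategies are not ordered and the forms need not respect the order of the labels.

Third, we fix two-person forms and allow each player an arbitrary payoff on the outcomes of her tables. A NE always exists if and only if the forms are tight and there is no \emph{cycle of choices} (Theorem~\ref{t-forms}). As for one table, payoffs with two values suffice to test this. The proof rests on the fact that a lexsafe strategy ignores the payoff of the opponent, and hence also his affairs at other tables. In this case, and for exact couplings of bounded size, we extend the polynomial algorithm of \cite{GN21} to networks of two-person forms (Theorem~\ref{t-alg}).

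Conditions of the exactness type are familiar from markets with money. They characterize the existence of competitive equilibria with indivisible goods \cite{BM97}. They, or competitive equilibria themselves, have been tied to pure equilibria of particular bidding games, such as simultaneous auctions \cite{Bik99}, games played through agents \cite{PR03}, and trading networks \cite{FGLT26}. The necessity part of Theorem~\ref{t-main} is in this spirit. For sufficiency we convexify, take a fixed point, and round it. This scheme was used for exchange economies by Danilov, Koshevoy, and Murota \cite{DKM01}; see also the existence duality of Baldwin et al.\ \cite{BEJKT20}. To our knowledge, it has not been observed that one such condition serves \emph{all} Nash-solvable game forms. These forms need not involve money, and their equilibria need not be Pareto optimal.

\section{Basic definitions}
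\label{s-def}
All sets of players, tables, strategies, outcomes, and labels are finite and non-empty. All players maximize, and NE always means a NE in pure strategies.

\subsection{Game forms and menus}
An $n$-person \emph{game form} is a mapping $g:X_1\times\dots\times X_n\to\Omega$ from \emph{situations} to \emph{outcomes}. The \emph{menu} of player $i$ in a situation $x$ is the set
$$M_i(x)=\{g(x_i',x_{-i})\mid x_i'\in X_i\}$$
of outcomes that she can reach alone. Given payoffs $v_i:\Omega\to\R$, situation $x$ is a NE if $g(x)$ maximizes $v_i$ over $M_i(x)$ for each $i$. Form $g$ is \emph{Nash-solvable} if a NE exists for all payoffs.

\subsection{Tight game forms and lexsafe strategies}
Let $g:X\times Y\to\Omega$ be a form of two players, Alice and Bob. The \emph{support} of a strategy $x$ is $g(x)=\{g(x,y)\mid y\in Y\}$, and similarly for $y$. Thus, the menu of a player is the support of the opponent's strategy. A strategy is \emph{minimal} if its support does not properly contain the support of another strategy of the same player.

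A player \emph{can force} a set if it contains the support of one of her strategies. Form $g$ is \emph{tight} if for each $\Omega'\subseteq\Omega$ either Alice can force $\Omega'$ or Bob can force $\Omega\setminus\Omega'$. A \emph{polynomial $\pm1$ oracle} for a tight form lists $\Omega$ and, for any given $\Omega'$, tells which of the two options holds and returns a corresponding strategy, in time polynomial in the size of the oracle.

We will use two known theorems.

\begin{theorem}[\cite{Gur75,Gur89}]
\label{t-old}
A two-person game form is Nash-solvable if and only if it is tight. If it is not tight, then some zero-sum game on it with payoffs $\pm1$ has no NE.
\end{theorem}

\begin{theorem}[\cite{GN21}]
\label{t-lex}
Let $g$ be tight and let $\succ$ be a linear order on $\Omega$. Alice has a strategy $x^L$, called lexsafe, with the following property. For every $\omega\in g(x^L)$ Bob has a strategy $y^\omega$ such that $g(x^L)\cap g(y^\omega)=\{\omega\}$ and $\omega$ is the $\succ$-greatest element of $g(y^\omega)$. Given a polynomial $\pm1$ oracle, such strategies and their supports can be found in polynomial time. The same holds with the players exchanged.
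\end{theorem}

In a \emph{veto form}, Alice vetoes $\alpha$ distinct outcomes and Bob vetoes $\beta$ distinct outcomes, where $\alpha+\beta+1=|\Omega|$. A fixed rule then elects an outcome vetoed by neither. Veto forms are tight, since for each $\Omega'$ either $|\Omega\setminus\Omega'|\le\alpha$ or $|\Omega'|\le\beta$.

\subsection{Networks of game forms}
Let $I$ be a set of players and $E$ a set of \emph{tables}. Each table $e$ seats a set $I_e\subseteq I$ of at least two players. Different tables may seat the same set. We write $E_i=\{e\mid i\in I_e\}$ and assume that $E_i\ne\emptyset$.

A \emph{network} assigns to each table $e$ a game form $g_e$ with players $I_e$ and outcomes $\Omega_e$. A strategy of player $i$ consists of one strategy for each table in $E_i$, and all combinations are allowed. The tables are played simultaneously. The payoff of $i$ is a function
$$U_i:\prod_{e\in E_i}\Omega_e\to\R.$$
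A situation of the network is a tuple $x=(x_e)_{e\in E}$ of situations of the forms. Denote by $M_{ie}(x_e)$ the menu of $i$ at table $e$. Then $x$ is a NE if and only if, for each $i$, the outcomes of her tables maximize $U_i$ over $\prod_{e\in E_i}M_{ie}(x_e)$. Note that a player may deviate at all her tables at once.

\subsection{Couplings}
A \emph{coupling} $u$ consists of the sets $I,E,I_e$, a set $S_e$ of \emph{labels} for each table, and functions
$$u_i:S(i)\to\R,\qquad\text{where } S(i)=\prod_{e\in E_i}S_e .$$
A \emph{game with coupling $u$} is obtained by choosing forms $g_e$, \emph{label maps} $\sigma_e:\Omega_e\to S_e$, and \emph{local payoffs} $w_{ie}:\Omega_e\to\R$, and setting
\begin{equation}
\label{e-payoff}
U_i\big((\omega_e)_{e\in E_i}\big)=u_i\big((\sigma_e(\omega_e))_{e\in E_i}\big)+\sum_{e\in E_i}w_{ie}(\omega_e).
\end{equation}
The label is the feature of an outcome that matters at other tables, for example a date or a quantity. Arbitrary payoffs can be written in this way, by letting each outcome be its own label.

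\subsection{Exact couplings}
An \emph{assignment} is a tuple $s\in\prod_{e\in E}S_e$. We write $u_i(s)$ for the value of $u_i$ on its restriction to $E_i$. Given functions $c_e:S_e\to\R$, put
$$V_c(s)=\sum_{i\in I}u_i(s)+\sum_{e\in E}c_e(s_e).$$
A \emph{fractional assignment} $(\lambda,\mu)$ consists of probability distributions $\lambda_i$ on $S(i)$ and $\mu_e$ on $S_e$ such that, for each $e\in E_i$, the marginal $\lambda_{ie}$ of $\lambda_i$ on $S_e$ equals $\mu_e$. Its value is
$$V_c(\lambda,\mu)=\sum_{i\in I}\mathbb E_{\lambda_i}u_i+\sum_{e\in E}\mathbb E_{\mu_e}c_e .$$
Maximizing this value is the \emph{basic linear programming relaxation} of maximizing $V_c(s)$; see, for example, \cite{KTZ15}. We call $u$ \emph{exact} if
$$V_c(\lambda,\mu)\le\max_s V_c(s)\quad\text{for all } c \text{ and all } (\lambda,\mu).$$

For the two bits of the Introduction, let Alice get $1$ if they are equal, Bob get $1$ if they differ, and each get $0$ otherwise. For $c=0$ every assignment has value $1$. The uniform distributions on $\{00,11\}$ for Alice and on $\{01,10\}$ for Bob have the same marginals and give value $2$. So this coupling is not exact.

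\section{Exactness and solvability}
\label{s-main}
\subsection{Summary}

\begin{theorem}
\label{t-main}
The following properties of a coupling $u$ are equivalent:
\begin{itemize}
\item[(i)] $u$ is exact;
\item[(ii)] every game with coupling $u$ and Nash-solvable forms has a NE.
\end{itemize}
If each table seats two players, they are also equivalent to:
\begin{itemize}
\item[(iii)] every game with coupling $u$ and veto forms has a NE.
\end{itemize}
\end{theorem}

Clearly, (ii) implies (iii). To derive (ii) from (i), we replace the coupling by personal prices of the labels, which separate the tables. For the converse, we construct forms whose equilibria reveal such prices.

\subsection{Personal prices}
Fix a game with coupling $u$. A \emph{price system} $\pi$ consists of functions $\pi_{ie}:S_e\to\R$ for all $e\in E$ and $i\in I_e$. It defines at each table $e$ a \emph{local game}, with form $g_e$ and payoffs
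$$w_{ie}(\omega)+\pi_{ie}(\sigma_e(\omega)),\qquad i\in I_e .$$
Call a set $L_e$ of situations of $g_e$ \emph{sufficient} if it contains a NE of the local game for every $\pi$. If $g_e$ is Nash-solvable, then the set of all situations is sufficient.

Given sufficient sets, let $N_e(\pi)\subseteq S_e$ consist of the labels $\sigma_e(g_e(x_e))$ of those $x_e\in L_e$ that are NE of the local game. Furthermore, put
$$m_i(\pi)=\max_{a\in S(i)}\Big[u_i(a)-\sum_{e\in E_i}\pi_{ie}(a_e)\Big],$$
and let $D_i(\pi)\subseteq S(i)$ be the set of maximizers.

\begin{lemma}
\label{l-prices}
For any coupling and any sufficient sets, there exist a price system $\pi$ and a fractional assignment $(\lambda,\mu)$ such that each $\lambda_i$ is concentrated on $D_i(\pi)$ and each $\mu_e$ is concentrated on $N_e(\pi)$.
\end{lemma}

\begin{proof}
We use a price-setting player, as Arrow and Debreu did \cite{AD54}. Choose $K>\max u_i-\min u_i$ for all $i$. Consider all triples $(\pi,\lambda,\mu)$ in which the prices lie in $[0,K]$ and $\lambda_i,\mu_e$ are arbitrary distributions on $S(i),S_e$. They form a compact convex set. Map each triple to the set of all triples $(\pi',\lambda',\mu')$ such that
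\begin{itemize}
\item $\lambda_i'$ is concentrated on $D_i(\pi)$ and $\mu_e'$ is concentrated on $N_e(\pi)$;
\item for each label $b\in S_e$, we have $\pi'_{ie}(b)=K$ if $\lambda_{ie}(b)>\mu_e(b)$, and $\pi'_{ie}(b)=0$ if $\lambda_{ie}(b)<\mu_e(b)$.
\end{itemize}
The images are non-empty and convex. The graph is closed. Indeed, the conditions $a\in D_i(\pi)$ and $b\in N_e(\pi)$ define closed sets of $\pi$, and the strict inequalities in the second item persist under small perturbations. By Kakutani's theorem \cite{Kak41}, there is a fixed point $(\pi,\lambda,\mu)$.

It remains to show that $\lambda_{ie}=\mu_e$. Otherwise, there are labels $b,b'$ with $\lambda_{ie}(b)>\mu_e(b)$ and $\lambda_{ie}(b')<\mu_e(b')$. Then $\pi_{ie}(b)=K$ and $\pi_{ie}(b')=0$. Since $\lambda_{ie}(b)>0$, some $a\in D_i(\pi)$ has $a_e=b$. Replacing $b$ by $b'$ in $a$ saves $K$ in price and lowers $u_i$ by less than $K$. This contradicts $a\in D_i(\pi)$.
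\end{proof}

\subsection{Exactness implies solvability}
We prove (i)$\Rightarrow$(ii) in a form that will also serve in Section~\ref{s-alg}.

\begin{proposition}
\label{p-suff}
If $u$ is exact and the sets $L_e$ are sufficient, then the game has a NE $x$ with $x_e\in L_e$ for all $e$.
\end{proposition}

\begin{proof}
Take $\pi,\lambda,\mu$ from Lemma~\ref{l-prices} and define
$$c_e(b)=-\sum_{i\in I_e}\pi_{ie}(b)-\begin{cases}0&\text{if } b\in N_e(\pi),\\ 1&\text{otherwise.}\end{cases}$$
For every assignment $s$ we have
\begin{equation}
\label{e-round}
V_c(s)=\sum_{i}\Big[u_i(s)-\sum_{e\in E_i}\pi_{ie}(s_e)\Big]-\big|\{e\mid s_e\notin N_e(\pi)\}\big|\le\sum_i m_i(\pi).
\end{equation}
By the lemma, $V_c(\lambda,\mu)=\sum_i m_i(\pi)$. Since $u$ is exact, some assignment $s$ attains equality in \eqref{e-round}. Hence, its restriction to each $E_i$ belongs to $D_i(\pi)$, and $s_e\in N_e(\pi)$ for each $e$.

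At each table choose a NE $x_e\in L_e$ of the local game whose outcome $\omega_e$ has label $s_e$. Suppose that player $i$ deviates and obtains outcomes $\omega_e'\in M_{ie}(x_e)$ with labels $a_e$, for $e\in E_i$. Then
\begin{align*}
w_{ie}(\omega_e')+\pi_{ie}(a_e)&\le w_{ie}(\omega_e)+\pi_{ie}(s_e)\qquad\text{for each } e\in E_i,\\
u_i(a)-\sum_{e\in E_i}\pi_{ie}(a_e)&\le u_i(s)-\sum_{e\in E_i}\pi_{ie}(s_e).
\end{align*}
When we add these inequalities, the prices cancel. By \eqref{e-payoff}, the deviation does not increase $U_i$.
\end{proof}

\subsection{Game forms with transfers}
Consider an $n$-person form with a label map $\sigma:\Omega\to S$ and with \emph{transfers} $\tau_i:\Omega\to\R$ satisfying $\tau_1+\dots+\tau_n=0$. Given $C>0$, call a situation $x$ with outcome $\omega^*$ \emph{calm} if, for every $i$ and every $\omega\in M_i(x)$,
\begin{align}
\tau_i(\omega)&\le\tau_i(\omega^*)+C,\label{e-calm1}\\
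\tau_i(\omega)&\le\tau_i(\omega^*)\quad\text{whenever }\sigma(\omega)=\sigma(\omega^*).\label{e-calm2}
\end{align}

\begin{lemma}
\label{l-transfer}
For every $n\ge2$, label set $S$, and $C,\varepsilon>0$, there is a Nash-solvable $n$-person form with a label map and transfers that has the following property. For each calm situation $x$ and each $s\in S$, there are outcomes $\omega^i\in M_i(x)$, $i=1,\dots,n$, all with label $s$, such that
$$\tau_1(\omega^1)+\dots+\tau_n(\omega^n)\ge-\varepsilon .$$
For $n=2$ one can take a veto form.
\end{lemma}

\begin{proof}[Proof for $n=2$]
Put $k=|S|$, $\delta=\varepsilon/k$, and $r=C/\delta$, and take an integer $h>k+2r$. Let $\Omega=S\times\{1,\dots,2h\}$. Outcome $(s,t)$ has label $s$ and \emph{level} $t$. The transfer is $\delta t$ for Alice and $-\delta t$ for Bob.

Alice leaves a set $A$ of $kh$ outcomes unvetoed, and Bob leaves a set $B$ of $kh+1$ outcomes. We elect an element of $A\cap B$ whose label is most frequent in $A\cap B$. This is a veto form. Alice's menu is $B$, since she obtains any $\omega\in B$ by leaving $(\Omega\setminus B)\cup\{\omega\}$. Likewise, Bob's menu is $A$.

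Let $(A,B)$ be calm, with outcome $(s^*,t^*)$. Denote by $a_s$ and $b_s$ the numbers of outcomes with label $s$ in $A$ and in $B$. By \eqref{e-calm2}, an outcome with label $s^*$ has level at most $t^*$ if it is in $B$, and at least $t^*$ if it is in $A$. So $s^*$ occurs only once in $A\cap B$. By the election rule, no label occurs there twice. Hence, $a_s+b_s\le 2h+1$ for all $s$. These $k$ numbers sum to $2kh+1$, and therefore
\begin{equation}
\label{e-count}
a_s+b_s\ge 2h+2-k\qquad\text{for all } s .
\end{equation}

Let us check that $a_s,b_s>0$. By \eqref{e-calm1}, for all $s$ we have $b_s\le t^*+r$ and $a_s\le 2h+1-t^*+r$. Some $b_s$ is at least $h+1$ and some $a_s$ is at least $h$, so $|t^*-(h+1)|\le r$. Thus, all $a_s$ and $b_s$ are at most $h+1+2r$. By \eqref{e-count}, they are all at least $h+1-k-2r>0$.

Consequently, with any label $s$, Alice can reach a level at least $b_s$, and Bob can reach a level at most $2h+1-a_s$. By \eqref{e-count}, the two transfers sum to at least $\delta(a_s+b_s-2h-1)\ge\delta(1-k)>-\varepsilon$.
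\end{proof}

\begin{proof}[Proof for $n\ge3$]
We adapt the mechanism of Maskin \cite{Mas99}. Put $\delta=\varepsilon/n$, take an integer $r>C/\delta$, and let $h=n^3r$. The outcomes are the pairs $(s,t)$ with $s\in S$, $t\in\mathbb Z^n$, $\sum_i t_i=0$, and $|t_i|\le h$ for all $i$. The label is $s$ and the transfers are $\delta t_i$. Fix an outcome $\omega^0$ with $t=0$.

A \emph{proposal} is a tuple $(\omega;P_1,\dots,P_n)$ such that $\{\omega,\omega^0\}\subseteq P_i\subseteq\Omega$ for all $i$ and $P_1\cup\dots\cup P_n=\Omega$. There are at least three proposals. Each player names a proposal, an outcome, and a residue modulo $n$. The result is defined as follows.
\begin{itemize}
\item[(a)] If all players name $(\omega;P_1,\dots,P_n)$, the result is $\omega$.
\item[(b)] If all but one player $i$ name $(\omega;P_1,\dots,P_n)$, the result is the outcome named by $i$ if it belongs to $P_i$, and $\omega$ otherwise.
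\item[(c)] In all other cases, the result is the outcome named by the player whose number is congruent to the sum of the residues.
\end{itemize}
In case (a) the menu of $i$ is $P_i$. In case (c) every menu is $\Omega$. In case (b) every player $j\ne i$ has menu $\Omega$, because she can pass to case (c) by naming a third proposal.

This form is Nash-solvable. Given payoffs $v_i$, let $\omega$ maximize $\sum_i v_i$ among the outcomes that are at least as good as $\omega^0$ for every player. Put $P_i=\{\omega'\mid v_i(\omega')\le v_i(\omega)\}$. No outcome is better than $\omega$ for all players, so $(\omega;P_1,\dots,P_n)$ is a proposal. If everybody names it, we have a NE.

Now consider a calm situation with outcome $(s^*,t^*)$. By \eqref{e-calm2}, a player $j$ with menu $\Omega$ has $t_j^*=h$. This cannot hold for $n-1\ge2$ players, since the remaining coordinate would be below $-h$. So we are in case (a). Apply \eqref{e-calm1} to $\omega^0\in P_i$. We get $t_i^*>-r$ for all $i$, and hence $t_i^*<(n-1)r$. By \eqref{e-calm1} again, $t_i<nr$ for every $(s,t)\in P_i$.

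Fix $s$. For each $i$, the outcome with label $s$ and with $t_j=nr$ for all $j\ne i$ lies in no $P_j$ with $j\neq i$. So it lies in $P_i$. Therefore $q_i=\max\{t_i\mid(s,t)\in P_i\}$ is defined, and $-n^2r<q_i<nr$.

Suppose that $\sum_i(q_i+1)\le0$. Put $t_j=q_j+1$ for $j\ge2$ and $t_1=-\sum_{j\ge2}t_j$. Then $t_i>q_i$ and $|t_i|\le h$ for all $i$. So $(s,t)$ is an outcome outside all $P_i$, which is impossible. Thus, $\delta\sum_i q_i>-\delta n=-\varepsilon$.
\end{proof}

\subsection{Solvability implies exactness}
Assume (ii), or (iii) if each table seats two players. Fix $c$, a fractional assignment $(\lambda,\mu)$, and $\varepsilon>0$. Choose a player $i(e)\in I_e$ at each table and put
$$\tilde u_i(a)=u_i(a)+\sum_{e:\,i(e)=i}c_e(a_e).$$
Take $C>\max\tilde u_i-\min\tilde u_i$ for all $i$. Place on each table $e$ the form of Lemma~\ref{l-transfer} for $|I_e|,S_e,C,\varepsilon$, with its label map $\sigma_e$ and transfers $\tau_{ie}$. Let $w_{ie}=\tau_{ie}+c_e\circ\sigma_e$ if $i=i(e)$, and $w_{ie}=\tau_{ie}$ otherwise. In this game, the payoff of $i$ is $\tilde u_i$ plus the sum of her transfers.

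By assumption, there is a NE $x$. Let $\omega_e^*$ be its outcomes and $s^*$ the assignment of their labels. No player gains by deviating at a single table, so each $x_e$ is calm. By the lemma, for every $b\in S_e$ each player $i\in I_e$ can reach label $b$ with some transfer $q_{ie}(b)$, where $\sum_{i\in I_e}q_{ie}(b)\ge-\varepsilon$. No player gains by deviating at all her tables either, so
$$\tilde u_i(a)+\sum_{e\in E_i}q_{ie}(a_e)\le\tilde u_i(s^*)+\sum_{e\in E_i}\tau_{ie}(\omega_e^*)\qquad\text{for all } a\in S(i).$$
Average over $a$ with respect to $\lambda_i$ and sum over $i$. On the left we use $\lambda_{ie}=\mu_e$, and on the right the transfers cancel. We obtain
$$V_c(\lambda,\mu)-\varepsilon|E|\le V_c(s^*)\le\max_sV_c(s).$$
Since $\varepsilon$ is arbitrary, $u$ is exact. This completes the proof of Theorem~\ref{t-main}. \qed

\begin{remark}
A coupling that is not exact may still admit a NE for particular forms. Fixed forms are the subject of Section~\ref{s-forms}.
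\end{remark}

\section{Supermodularity and solvability}
\label{s-super}
\subsection{Summary}
A function $f$ on a product of linearly ordered sets is \emph{supermodular} if
$$f(a\vee b)+f(a\wedge b)\ge f(a)+f(b)\qquad\text{for all } a,b,$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. It suffices to check this when $a$ and $b$ differ in two coordinates \cite{Top78}. A coupling is \emph{supermodular} if each $S_e$ has a linear order, common to the players of table $e$, such that all $u_i$ are supermodular.

Let $S$ be a set of labels and let $\Gamma$ be a family of functions $f:S^r\to\R$, where $r$ may depend on $f$. A coupling is \emph{built from $\Gamma$} if all $S_e$ equal $S$ and each $u_i$ is either zero or a member of $\Gamma$, with its arguments matched bijectively to the tables of $E_i$.

\begin{theorem}
\label{t-super}
Every game with Nash-solvable forms and a supermodular coupling has a NE. Furthermore, the following properties of $\Gamma$ are equivalent:
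\begin{itemize}
\item[(i)] some linear order on $S$ makes all functions of $\Gamma$ supermodular;
\item[(ii)] every game with Nash-solvable forms and a coupling built from $\Gamma$ has a NE;
\item[(iii)] every game with two-person veto forms and a coupling built from $\Gamma$ has a NE.
\end{itemize}
\end{theorem}

By Theorem~\ref{t-main}, only statements about exactness remain to be proven. These belong to the theory of valued constraint satisfaction \cite{KZ13,KTZ15}. We give short direct proofs, since we need the converse for tables of two players.

\subsection{Supermodular couplings are exact}
The argument is the standard uncrossing; see \cite{Lov83}. Fix $c$ and $(\lambda,\mu)$. Identify each $S_e$ with an interval of integers, and let $|a|$ be the sum of the coordinates of $a$. Among the distributions on $S(i)$ with marginals $\mu_e$, consider those that maximize the expectation of $u_i$. Among them, let $\lambda_i'$ maximize the expectation of $|a|^2$.

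Suppose that two incomparable points $a,b$ have positive mass. Move a small equal mass from $a$ and $b$ to $a\vee b$ and $a\wedge b$. This preserves the marginals, does not lower the first expectation, and raises the second, which is a contradiction. So $\lambda'_i$ is concentrated on a chain.

Hence, $\lambda_i'$ is the distribution of a coordinatewise non-decreasing function of a uniform random variable $z\in(0,1)$. Coordinate $e$ of this function coincides almost everywhere with the quantile function $Q_e$ of $\mu_e$, which does not depend on $i$. Thus, the random assignment $(Q_e(z))_{e\in E}$ has expected value $V_c(\lambda',\mu)\ge V_c(\lambda,\mu)$, and $u$ is exact.

This proves the first claim of Theorem~\ref{t-super} and (i)$\Rightarrow$(ii). Implication (ii)$\Rightarrow$(iii) is obvious.

\subsection{Supermodularity is necessary}
Assume (iii). By Theorem~\ref{t-main}, every coupling built from $\Gamma$ with two players at each table is exact.

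A \emph{section} is a function $\varphi:S^2\to\R$ obtained from a member of $\Gamma$ by fixing all arguments but two, the latter taken in either order. Put
$$\Delta_\varphi(a,b;a',b')=\varphi(a,a')+\varphi(b,b')-\varphi(a,b')-\varphi(b,a').$$
In the manner of \cite{KZ13}, define a graph $H$ on the ordered pairs of distinct labels. Join $(a,b)$ to $(a',b')$ if $\Delta_\varphi(a,b;a',b')>0$ for some section $\varphi$. The graph is undirected and may have loops. Reversing all pairs is an automorphism of $H$.

\medskip
\emph{Step 1: no component of $H$ contains a pair together with its reverse.}
Otherwise there is a walk $(a_0,b_0),\dots,(a_m,b_m)=(b_0,a_0)$. We may assume $m\ge2$, since the walk can be followed by its image under reversal and then by itself. Let step $j$ be given by a section $\varphi_j$ of $f_j\in\Gamma$, with difference $\Delta_j>0$.

Take tables $e_0,\dots,e_{m-1}$ and put $e_m=e_0$. Player $j\in\{1,\dots,m\}$ has function $f_j$, and the two arguments of $\varphi_j$ correspond to $e_{j-1}$ and $e_j$. Each fixed argument of $f_j$ gets its own table, shared with a new player whose function is zero. By large penalties in $c$, we allow only the fixed label at such a table, and only $a_j,b_j$ at $e_j$.

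Put $\xi_j=1$ if the label of $e_j$ is $a_j$ and $\xi_j=-1$ if it is $b_j$. Then $\xi_m=-\xi_0$. On the allowed labels, $\varphi_j$ equals $\frac14\Delta_j\xi_{j-1}\xi_j$ plus an affine function of $\xi_{j-1},\xi_j$. Choose $c$ on the allowed labels so as to cancel all these affine terms. The product of the $m$ signs $\xi_{j-1}\xi_j$ is $-1$, so every assignment has value less than $\frac14\sum_j\Delta_j$. Yet, this value is attained fractionally, by letting $\lambda_j$ be uniform on $(a_{j-1},a_j)$ and $(b_{j-1},b_j)$, with the other arguments at their fixed labels. This contradicts exactness.

\medskip
\emph{Step 2: each component $R$ that contains an edge is a strict weak order on $S$.}
By Step 1, the relation $R$ is asymmetric. Let $(a,b)\in R$, so that $\Delta_\varphi(a,b;a',b')>0$ for some $\varphi$ and some $(a',b')\in R$. For any third label $d$,
$$\Delta_\varphi(a,b;a',b')=\Delta_\varphi(a,d;a',b')+\Delta_\varphi(d,b;a',b').$$
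Hence, $(a,d)\in R$ or $(d,b)\in R$. Thus, $R$ is also negatively transitive. Therefore $R=\{(a,b)\mid\rho(a)>\rho(b)\}$ for some non-constant $\rho:S\to\R$.

\medskip
\emph{Step 3: choosing the order.}
If $H$ has no edges, then all $\Delta_\varphi$ vanish and any order will do. Otherwise, fix $R$ and $\rho$ as in Step 2, and let $R'$ and $\rho'$ be any such component and function.

Some pair of labels is separated by both $\rho$ and $\rho'$. Indeed, take $a,b$ with $\rho(a)\ne\rho(b)$. If $\rho'(a)=\rho'(b)$, take $d$ with another value of $\rho'$; then $\{a,d\}$ or $\{b,d\}$ is such a pair. So $R'$ meets $R$ or its reverse $R^{-1}$, and hence equals one of them.

Order $S$ linearly so that $\rho$ is non-decreasing. Suppose that $a>b$, $a'>b'$, and $\Delta_\varphi(a,b;a',b')<0$. Then $(a,b)$ is adjacent to $(b',a')$, so both lie in $R$ or both lie in $R^{-1}$. But $(b',a')\notin R$ and $(a,b)\notin R^{-1}$. Thus, all sections are supermodular, and (i) follows. \qed

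\section{Networks that are solvable for all payoffs}
\label{s-forms}
\subsection{Summary}
In this section each table seats two players, the forms are fixed, and the payoffs $U_i$ are arbitrary.

We say that a player \emph{has a choice} at a table if her opponent has a minimal strategy whose support contains at least two outcomes. A \emph{cycle of choices} consists of distinct players $i_1,\dots,i_m$ and distinct tables $e_1,\dots,e_m$, with $m\ge2$, such that $e_t$ seats $i_t$ and $i_{t+1}$, and $i_t$ has a choice at $e_t$. Indices are taken modulo $m$.

\begin{theorem}
\label{t-forms}
The following properties of a network of two-person forms are equivalent:
\begin{itemize}
\item[(i)] it has a NE for all payoffs $U_i$;
\item[(ii)] it has a NE for all payoffs $U_i$ with values $\pm1$, not necessarily zero-sum;
\item[(iii)] all its forms are tight and it has no cycle of choices.
\end{itemize}
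\end{theorem}

Implication (i)$\Rightarrow$(ii) is obvious. We prove (ii)$\Rightarrow$(iii)$\Rightarrow$(i).

\subsection{A cycle of choices destroys solvability}
If some $g_e$ is not tight, give its two players the payoffs of Theorem~\ref{t-old}, depending on this table only, and give everybody else payoff $1$. There is no NE.

Now let all forms be tight and consider a cycle of choices. Write $\Omega_t$ for $\Omega_{e_t}$. Let $B_t$ be the support of a minimal strategy of $i_{t+1}$ at $e_t$ that contains two distinct outcomes $b_t^0,b_t^1$. By minimality, $i_{t+1}$ cannot force $B_t\setminus\{b_t^r\}$. By tightness, $i_t$ can force
$$F_t^r=(\Omega_t\setminus B_t)\cup\{b_t^r\},\qquad r=0,1 .$$
Given the outcomes $\omega_t\in\Omega_t$, put $\beta_t=1$ if $\omega_t=b_t^1$ and $\beta_t=0$ otherwise. Put $r_1=1-\beta_m$ and $r_t=\beta_{t-1}$ for $2\le t\le m$. Player $i_t$ gets $1$ if
$$\omega_{t-1}\in B_{t-1}\quad\text{and}\quad\omega_t\in F_t^{r_t},$$
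and $-1$ otherwise. This depends only on her own tables. All other players always get $1$.

Against any fixed strategies of the others, $i_t$ can get $1$. She forces $B_{t-1}$ at $e_{t-1}$, which determines $r_t$, and she forces $F_t^{r_t}$ at $e_t$. So in a NE all players get $1$. Then $\omega_t\in B_t\cap F_t^{r_t}$, that is, $\beta_t=r_t$ for all $t$. This gives $\beta_1=\dots=\beta_m$ and $\beta_1=1-\beta_m$, a contradiction. \qed

\subsection{Lexsafe NE in the absence of such cycles}
\label{ss-construct}
Assume (iii). For a player $i$ at a table $e$, let $Z_{ie}$ be the set of outcomes $\omega$ such that she can force $\{\omega\}$. A minimal strategy of $i$ has support of size at least two exactly when this support avoids $Z_{ie}$. Hence, her opponent $j$ has no choice if and only if $i$ cannot force $\Omega_e\setminus Z_{ie}$. By tightness,
\begin{equation}
\label{e-choice}
j \text{ has no choice at } e\iff j\text{ can force } Z_{ie}.
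\end{equation}

There are three kinds of tables.
\begin{itemize}
\item Neither player has a choice. Then each can force a single outcome, necessarily the same one. Let them do so; the outcome of this table is now fixed.
\item Only $i$ has a choice. Call her the \emph{owner}, and direct the table from $i$ to her opponent $j$. Let $j$ force $Z_{ie}$.
\item Both players have a choice. Regard the table as an undirected edge.
\end{itemize}
The undirected edges form a forest on $I$, since a cycle of them would be a cycle of choices. Contract each tree of this forest. The directed tables then form no loop and no directed cycle, since a shortest one, completed by paths inside the trees, would also be a cycle of choices.

We treat the trees in a topological order. When a tree is treated, the owners of all tables directed into it have already forced their outcomes. Choose a root of the tree and make two passes.

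\smallskip
\emph{From the leaves to the root.} Consider a player $i$ whose children have been treated. With each of her tables, except the one shared with her parent, associate a set of outcomes. This set is a singleton if the outcome is already fixed, $Z_{ie}$ if she owns the table, and the support of the child's strategy if she shares it with a child. Let $P_i$ be the product of these sets. If $i$ is not the root, define
$$\widehat U_i(\omega)=\max_{z\in P_i}U_i(\omega,z)$$
for each outcome $\omega$ of the table shared with her parent. At this table she plays a lexsafe strategy for a linear order that ranks the outcomes by $\widehat U_i$, with ties broken arbitrarily.

\smallskip
\emph{From the root to the leaves.} The root $i$ selects $z\in P_i$ that maximizes $U_i$. Any other player $i$, whose parent has selected outcome $\omega$ at their common table, selects $z\in P_i$ that attains $\widehat U_i(\omega)$. In both cases, $i$ forces $z_e$ at each table that she owns. At each table shared with a child, she plays the response $y^{z_e}$ of Theorem~\ref{t-lex}. Thus, all selected outcomes are realized.

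\smallskip
The obtained situation is a NE. A deviation of a root $i$ yields an element of $P_i$, so it does not pay. A deviation of another player $i$ yields $(\omega',z')$, where $z'\in P_i$ and $\omega'$ lies in the support of her parent's response $y^\omega$. By Theorem~\ref{t-lex},
$$U_i(\omega',z')\le\widehat U_i(\omega')\le\widehat U_i(\omega),$$
and the last number is her current payoff. Theorem~\ref{t-forms} is proven. \qed

\section{Computing NE in polynomial time}
\label{s-alg}
A form given by an oracle may have exponentially many strategies. So exhaustive search is not polynomial even for a bounded number of tables.

\begin{theorem}
\label{t-alg}
Let each table carry a tight two-person form given by a polynomial $\pm1$ oracle, and let all payoffs be rational.
\begin{itemize}
\item[(a)] One can decide in polynomial time whether there is a cycle of choices. If there is none and the $U_i$ are listed explicitly, then a NE can be found in polynomial time.
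\item[(b)] Let the payoffs be given by \eqref{e-payoff} with an exact coupling. If the numbers of tables and labels are bounded by a constant, then a NE can be found in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{e-choice}, $|\Omega_e|+1$ oracle calls decide whether a player has a choice at $e$. It remains to test that the undirected edges form a forest and that the contracted digraph has no loop or directed cycle. These conditions also exclude cycles of choices, because such a cycle follows each of its directed tables forward. The construction of Section~\ref{ss-construct} scans each payoff list a bounded number of times and applies Theorem~\ref{t-lex} once per undirected edge.

(b) We construct sufficient sets of polynomial size. Consider a table $e$ with $p$ outcomes and $k$ labels, and choose one of its players, $i$. Every price function $\pi_{ie}$ orders $\Omega_e$ by $w_{ie}+\pi_{ie}\circ\sigma_e$, with ties broken by a fixed numbering. This order is determined by the positions of the differences $\pi_{ie}(b)-\pi_{ie}(b')$ among the at most $p^2$ numbers $w_{ie}(\omega)-w_{ie}(\omega')$. There are at most $(2p^2+1)^{k^2}$ combinations of positions. Going through them, we obtain a list of linear orders that includes all orders induced by prices.

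For each listed order, compute a lexsafe strategy $x^L$ of $i$, and put into $L_e$ the situations $(x^L,y^\omega)$ for all $\omega\in g_e(x^L)$. This set is sufficient. Indeed, given $\pi$, take the order induced by $\pi_{ie}$ and let $\omega$ be best for the opponent in $g_e(x^L)$. By Theorem~\ref{t-lex}, $(x^L,y^\omega)$ is a NE of the local game.

By Proposition~\ref{p-suff}, the set $\prod_eL_e$ contains a NE. It has polynomial size. Each of its elements can be tested in polynomial time, since the menus are the computed supports and $|E|$ is bounded.
\end{proof}

\begin{remark}
For an unbounded number of tables or labels, our proof of Theorem~\ref{t-super} relies on a fixed point theorem and gives no polynomial algorithm. We leave open whether one exists.
\end{remark}

\section{Examples of exact couplings}
\subsection{Summary}
In each example below a NE exists by Theorem~\ref{t-main}, for arbitrary Nash-solvable forms and arbitrary local payoffs. In particular, the graphical games, Jordan games, monotone bargaining schemes, and veto voting schemes of \cite{GK18,GN21} can be mixed freely in one network.

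\subsection{Keeping outcomes close together}
Let each outcome carry a real label $s_e$, such as the delivery date of a deal or the latitude of the area chosen in a Jordan game. Suppose that each player wants her labels to be close to each other:
$$u_i(s)=-\sum_{e,f\in E_i}\kappa_{ief}\,(s_e-s_f)^2,\qquad\kappa_{ief}\ge0 .$$
This coupling is supermodular, so a NE exists in every network. Two players at the same table may have opposite local payoffs, and the weights $\kappa_{ief}$ may differ from player to player.

\subsection{Forests of $n$-person tables}
Join each player to her tables by edges, and suppose that this bipartite graph is a forest. Then every coupling is exact, by the classical gluing of consistent marginals \cite{Vor62}.

Indeed, given $(\lambda,\mu)$, start in each component at a table $e$ and draw its label from $\mu_e$. Whenever a player $i$ is reached through a table, draw the labels of her other tables from $\lambda_i$, conditioned on the label already drawn. The resulting random assignment has marginals $\lambda_i$ and $\mu_e$. Hence, its expected value is $V_c(\lambda,\mu)$.

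Taking the outcomes as labels, we see that a forest of Nash-solvable forms, with any number of players at each table, has a NE for all payoffs $U_i$.

\subsection{Substitutes in a two-sided market}
Let each table seat one buyer and one seller, and let $S_e=\{0,1\}$, where label $1$ means that a contract is signed. The outcome may specify the terms of the contract in any detail. Now $u_i$ is a function on the subsets of $E_i$. Assume that it is \emph{$M^\natural$-concave}: for all $X,Y\subseteq E_i$ and $e\in X\setminus Y$, there is a set $J\subseteq Y\setminus X$ with $|J|\le1$ such that
$$u_i(X)+u_i(Y)\le u_i\big((X\setminus\{e\})\cup J\big)+u_i\big((Y\setminus J)\cup\{e\}\big).$$
This is equivalent to the gross substitutes condition \cite{FY03}. It holds, for example, for a concave function of the number of contracts.

Such a coupling is exact. Given $c$, let $F$ be the sum of the buyers' functions and of all $c_e$, and let $G$ be the sum of the sellers' functions. The tables of the players on each side partition $E$, so $F$ and $G$ are $M^\natural$-concave on $\{0,1\}^E$. By Murota's intersection theorem \cite[Chapter~8]{Mur03}, for any two such functions there is a $q\in\R^E$ with
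$$\max_s\,[F(s)+G(s)]=\max_s\,[F(s)-q\cdot s]+\max_s\,[G(s)+q\cdot s].$$
Given $(\lambda,\mu)$, draw $s'$ from the product of the buyers' distributions $\lambda_i$, and $s''$ from the product of the sellers' distributions. Then $\mathbb E s'=\mathbb E s''$, and therefore
$$V_c(\lambda,\mu)=\mathbb E\,[F(s')-q\cdot s']+\mathbb E\,[G(s'')+q\cdot s'']\le\max_sV_c(s).$$
Thus, such a market has a NE whichever tight game form each pair uses to negotiate.

\end{document}
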